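\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mx}{x^{\mathfrak{m}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{Central paths can follow any curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

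\begin{abstract}
Allamigeon, Dadush, Loho, Natura, and V\'egh showed that the central path of an $n$-variable linear program stays within a factor $O(n)$ of the \emph{max central path}, a curve with monotone concave coordinates. We ask what the central path can do within this factor, and prove a universality theorem. Take any polytope, and any polygonal curve in it whose exponentially many vertices are computed by a small Boolean circuit. We construct a linear program with polynomially many variables whose feasible region projects onto the polytope, and whose central path projects to within $\eps$ of the curve. The same program works for every self-concordant barrier with parameter at most $n$, including the logarithmic, universal, and entropic barriers. In particular, a central path can pass close to every feasible point.

Our second result locates the neighborhood of the max central path in which short curves start to exist. For $\Omega(n^{-2}\log n)\le\eta\le 1/n$, there is a linear program in the unit cube on which every feasible curve staying within a factor $\eta$ of the max central path has length $2^{\Omega(\eta n^2)}$. Hence, barriers with parameter $\vartheta=o(n^2/\log n)$ cannot guarantee a central path of polynomial length. For $\eta=1/(40n^2)$, on the other hand, every linear program has such a curve of length at most $n^2+1$ times the diameter of its feasible region.
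\end{abstract}

\tableofcontents

\section{Introduction}

This paper studies the shapes that the central path of a linear program can take. We show that every curve with a short description occurs, up to a small error, and that none of the barriers with the best known parameters avoids this. We work with programs in the standard form
\begin{equation}\label{eq:LP}\tag{LP}
\min\ \pr{c}{x}\quad\text{s.t.}\quad \mathbf{A}x=b\,,\ \ x\ge\zero\,,
\end{equation}
with $n$ variables. The feasible region $\cP$ is assumed to be bounded and to contain a positive vector. We write $v^\star$ for the optimum value, and $\cP_g\coloneqq\{x\in\cP:\pr{c}{x}\le v^\star+g\}$ for the set of solutions with gap at most $g\ge0$.

\paragraph{The central path and the max central path}
Let $f$ be a self-concordant barrier on $\cP$, such as the logarithmic barrier $-\sum_i\log x_i$. For $g>0$, let $x^f(g)$ be the minimizer of $f$ on $\cP_g$. This is the \emph{central path}, parametrized by the gap. It rests at the analytic center of $\cP$ for large $g$, and approaches the optimal face as $g\searrow0$. Interior point methods (IPMs) solve \eqref{eq:LP} by following it.

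Allamigeon, Dadush, Loho, Natura, and V\'egh \cite{ADLNV} introduced the \emph{max central path}
\[
\mx_i(g)\coloneqq\max\{x_i: x\in\cP_g\}\,,\qquad i\in[n]\,.
\]
They proved that it approximates $x^f(g)$ in each coordinate within a factor $O(\vartheta)$, where $\vartheta$ is the parameter of the barrier. They also showed that the number of line segments needed to approximate the functions $\mx_i$, the \emph{straight line complexity}, determines the number of iterations of the best path-following method up to a polynomial factor.

\paragraph{What does the approximation hide?}
Each function $\mx_i$ is nondecreasing and concave. If $\cP\subseteq[0,1]^n$, then the max central path has length at most $n$, however many pieces it has. The coordinates of the central path need not be monotone, and it is natural to ask how much of this regularity survives. If $\mx_i$ is constant, how often can $x^f_i$ go up and down? Is the length of the central path polynomial in $n$? If not, does a better barrier, or any other feasible curve near the max central path, have polynomial length?

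\subsection{Contributions}

Our results concern the following class of curves. It combines feasibility with the multiplicative neighborhoods of the max central path from \cite{ADLNV}.

\begin{definition}[$\eta$-path]
For $\eta\in(0,1]$, an \emph{$\eta$-path} is a map $\gamma\colon(0,\infty)\to\R^n$ such that
\[
\gamma(g)\in\cP_g\quad\text{and}\quad\gamma(g)\ge\eta\,\mx(g)\qquad\forall g>0\,.
\]
Its \emph{length} in a given norm is the supremum of $\sum_i\norm{\gamma(g_{i+1})-\gamma(g_i)}$ over all finite increasing sequences $(g_i)$.
\end{definition}

Every linear program has a $\frac1n$-path, and the central path of a barrier with parameter $\vartheta$ is a $(1+\sqrt\vartheta)^{-2}$-path (Section~\ref{sec:prelim}). The logarithmic barrier has parameter at most $n$, and so do the universal barrier \cite{NN,LY} and the entropic barrier \cite{BE,Chewi}.

\paragraph{Universality}
Let $\Delta_r\coloneqq\{y\in\R^r_+:\sum_ay_a=1\}$, where $r\ge2$. A polytope is in \emph{normal form} if it is given as $Q=\{y\in\Delta_r:\mathbf{B}y=\zero\}$ and contains a positive vector. Every polytope with $r$ facets is affinely isomorphic to such a set, by passing to suitably scaled slacks.

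Given $N=2^k\ge2$ points $p(0),\dots,p(N-1)\in Q$, let $\Gamma\colon[0,N-1]\to Q$ be the curve that interpolates them linearly. We say that $\Gamma$ has \emph{circuit size $s$ at accuracy $\eps$} if a Boolean circuit with $s$ gates computes, from the binary digits of $j$, the coordinates of $p(j)$ rounded down to $\lceil\log_2(64r/\eps)\rceil$ binary places.

\begin{theorem}\label{thm:universal}
Let $\eps\in(0,1)$, let $Q\subseteq\Delta_r$ be in normal form, and let $\Gamma$ be a curve in $Q$ with $N=2^k$ vertices and circuit size $s$ at accuracy $\eps$. There exist a program \eqref{eq:LP} with
\[
n=O\left(\frac{r}{\eps^2}\left(k+s+\log^2\frac r\eps\right)\right)
\]
variables, a linear map $\pi$ with $\pi(\cP_g)=Q$ for all $g\ge0$, and a continuous nondecreasing surjection $\varphi\colon(0,\infty)\to[0,N-1]$, such that every $\eta$-path $\gamma$ with $\eta\ge(1-\eps/64)/n$ satisfies
\[
\norm{\pi(\gamma(g))-\Gamma(\varphi(g))}_1\le\eps\qquad\forall g>0\,.
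\]
This includes the central path of every self-concordant barrier with parameter at most $n$.
\end{theorem}

Thus, the projected central path follows $\Gamma$ from one end to the other without ever leaving it by more than $\eps$. Meanwhile, the projection of the sublevel set $\cP_g$ does not change at all. The bound $n$ on the barrier parameter cannot be relaxed to $(1+\eps)n$; see Remark~\ref{rem:tight}.

Apart from the entries of $\mathbf{B}$, the nonzero coefficients of the program have the form $\pm2^e$, where the integer $e$ has polynomially many bits. In this floating-point format, the program can be written down in polynomial time. Its ordinary encoding length $L$ is exponential. This is to be expected, since a short-step IPM traces the central path with $O(\sqrt nL)$ segments.

We give three applications. The first is a space-filling central path.

\begin{corollary}\label{cor:fill}
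For every $d\ge1$ and $\eps\in(0,1)$, there are a linear objective and a polytope given by $n=\mathrm{poly}(d,1/\eps)$ inequalities, whose projection to the first $d$ coordinates is $[0,1]^d$, with the following property. The central path of every barrier with parameter at most $n$ passes within Euclidean distance $\eps$ of every point of the polytope.
\end{corollary}

Deza, Nematollahi, Peyghami, and Terlaky \cite{DNPT,DNT} used exponentially many redundant inequalities to bend the logarithmic central path along the simplex path of a Klee--Minty cube. Polynomially many inequalities suffice if we may add variables and choose the objective.

\begin{corollary}\label{cor:KM}
There is a linear program with $n=\mathrm{poly}(d,1/\eps)$ variables whose feasible region projects onto the $d$-dimensional Klee--Minty cube, such that the projected central path of every barrier with parameter at most $n$ follows the simplex path through all $2^d$ vertices within distance $\eps$.
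\end{corollary}

The third application is a counterpart of the theorem of Disser and Skutella \cite{DS} that the simplex method solves NP-hard problems along its way.

\begin{corollary}\label{cor:NP}
Fix $\eps\in(0,1/2)$. Suppose we are given a program \eqref{eq:LP} in floating-point format, and a linear function $y$ with range $[0,1]$ on $\cP$. It is NP-hard to distinguish between the case that $y\le\eps$ on the entire logarithmic central path, and the case that $y\ge1-\eps$ at some point of it.
\end{corollary}

\paragraph{A threshold for the length}
In a wider neighborhood, we can no longer dictate the shape of a path. We can still force it to be long, and this remains true far below $\eta=1/n$.

\begin{theorem}\label{thm:long}
There is a constant $C$ such that the following holds whenever $n\ge2$ and $Cn^{-2}\log_2n\le\eta\le1/n$. There is a program \eqref{eq:LP} with $\cP\subseteq[0,1]^n$ on which every $\eta$-path has length at least $2^{\eta n^2/C}$ in the $\ell_\infty$-norm.

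In particular, for $n\le\vartheta\le n^2/(4C\log_2n)$, there is such a program on which the central path of every barrier with parameter at most $\vartheta$ has length $2^{\Omega(n^2/\vartheta)}$.
\end{theorem}

The logarithmic, universal, and entropic central paths can therefore have length $2^{\Omega(n)}$ inside the unit cube. The order of the exponent is optimal at $\eta=1/n$, by Lemma~\ref{lem:grid}. At the other end of the range, the scale $n^{-2}$ is the correct one.

\begin{theorem}\label{thm:short}
For every program \eqref{eq:LP} and every norm, there is a continuous piecewise linear $\frac{1}{40n^2}$-path of length at most $(n^2+1)\diam(\cP)$.
\end{theorem}

Together, the two theorems determine, up to a factor $\log n$, the values of $\eta$ for which paths of polynomial length always exist. We do not know whether the exponent in Theorem~\ref{thm:long} is optimal for intermediate $\eta$. Nor do we know whether a short path as in Theorem~\ref{thm:short} can be realized as the central path of a barrier with polynomial parameter.

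\subsection{Techniques}

\paragraph{Computing with the gap}
Inequalities of the form $X\le\alpha Y+\alpha'Y'$ and $X\le\min\{\alpha Y,\alpha'Y'\}$ evaluate a circuit of sums and minima. On a logarithmic scale, sums behave like maxima. This is the mechanism behind the lower bound of Allamigeon, Benchimol, Gaubert, and Joswig \cite{ABGJ}. We use it to divide the range of $\log g$ into $2^k$ states, to extract the binary digits of the current state $j$, and to run a Boolean circuit on these digits. The result is a max central path coordinate that is close to $m(j)Z_j$, where $m$ is a function of our choice and $Z_j$ is a fixed sequence of widely separated scales.

\paragraph{Making the computation visible}
The computation takes place at the scale $Z_j$, whereas the curve has to be drawn at a fixed scale. To connect the two, we homogenize the circuit: the constant $1$ is replaced by a variable $y_a$, so that the output becomes $m_a(j)Z_jy_a$. We then add many variables $w_1,\dots,w_M\ge0$, whose sum is bounded by all of these outputs. In state $j$, this amounts to
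\[
w_1+\dots+w_M\le Z_j\min_a m_a(j)\,y_a\,.
\]
For $m_a(j)=1/p_a(j)$, any single $w_i$ can be as large as $Z_j$. An $\eta$-path must have $w_i\ge\eta Z_j$ for all $i$ at once. The scale $Z_j$ cancels, and we obtain $y\ge\eta M\,p(j)$. If $\eta M$ is close to $1$, then $y$ is close to $p(j)$. If $\eta M$ is only a large multiple of $1/r$, we can still keep $y$ moving by letting $p(j)$ cycle through the vertices of $\Delta_r$. Taking $M=\Theta(n)$ and $r=\Theta(n/k)$ explains the scale $n^{-2}$.

The circuit gives no control while it passes from one state to the next. We therefore write $y$ as a sum of $O(1/\eps)$ parts, each with its own circuits, and let the parts change state one at a time.

\paragraph{Cancelling the motion}
For Theorem~\ref{thm:short}, we give a $\frac1n$-path the weight $\Theta(1/n)$ in a convex combination, and use the remaining weight to cancel its motion. A volume argument shows that this can be done, up to an exponentially small error, in each of $O(n^2)$ phases.

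\subsection{Related Work}

The constructions in \cite{DNPT,DNT} are the closest precedent for steering a central path. They move the path by repeating inequalities, which affects the logarithmic barrier but not the feasible region. Our variables $w_i$ serve the same purpose for all barriers, much as a simplex forces a large barrier parameter \cite{NN}. Earlier, Megiddo and Shub \cite{MS} showed that interior trajectories started near the boundary can visit all vertices of a Klee--Minty cube.

Central paths with exponential total curvature and exponential straight line complexity were constructed in \cite{ABGJ}. Allamigeon, Gaubert, and Vandame \cite{AGV} extended the iteration lower bound to all self-concordant barriers. Kaul and V\'egh \cite{KV} obtained it for Markov decision processes, and gave a direct analysis of the example of \cite{ABGJ}; we use the same comparison of sums with maxima. These papers describe specific central paths on a logarithmic scale, where the path is monotone and the motion studied here is invisible. We are not aware of an earlier superpolynomial lower bound on the length in terms of the number of constraints. For bounds on the curvature and the degree of the central curve, see \cite{DMS,DSV}. Our length is measured in a fixed norm, and differs from the Riemannian length studied by Nesterov and Todd \cite{NT}.

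Encoding a Boolean circuit by linear inequalities is classical \cite{DLR}, as is the removal of negations by computing each gate together with its complement \cite{Gold}. In our setting, one program evaluates the circuit on all inputs in turn.

Choosing a short curve through a nested family of convex sets is the subject of nested convex body chasing. Bansal et al.\ \cite{BBEKU} observed that the centroid can travel arbitrarily far when the number of cuts is unbounded, and Bubeck et al.\ \cite{BKLLS} showed that the Steiner point does not. An $\eta$-path must additionally stay away from the boundary. The proof of Theorem~\ref{thm:short} borrows from this literature the use of centroids and volumes of thickened bodies \cite{BLLS}.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} collects basic facts on $\eta$-paths and circuits. Section~\ref{sec:counter} constructs the circuit that reads its state from the gap. Section~\ref{sec:steer} builds the linear program and proves Theorem~\ref{thm:universal} and its corollaries. Section~\ref{sec:length} proves Theorems~\ref{thm:long} and~\ref{thm:short}.

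\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\one$ for the all-ones vector. Vector inequalities are coordinatewise. Boolean circuits consist of NOT gates and of binary AND and OR gates. Positive rescalings of the variables of \eqref{eq:LP} map $\eta$-paths to $\eta$-paths.

\subsection{Examples of \texorpdfstring{$\eta$}{eta}-Paths}

Let $f$ be a self-concordant barrier with parameter $\vartheta$ on the relative interior of $\cP$, and let $\norm{\cdot}_x$ be the norm defined by its Hessian at $x$. We need two standard facts \cite[Theorems 4.1.5 and 4.2.5]{Nesterov}. First, every point $x'$ in the affine hull of $\cP$ with $\norm{x'-x}_x\le1$ belongs to $\cP$. Second, every $x'\in\cP$ with $\pr{\nabla f(x)}{x'-x}\ge0$ satisfies $\norm{x'-x}_x\le\vartheta+2\sqrt\vartheta$.

The next lemma is \cite[Proposition 10.1]{ADLNV} with a sharper constant, which Theorem~\ref{thm:universal} requires.

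\begin{lemma}\label{lem:barrier}
The central path $x^f$ is a $(1+\sqrt\vartheta)^{-2}$-path.
\end{lemma}

\begin{proof}
Let $x=x^f(g)$ and $x'\in\cP_g$. The optimality of $x$ gives $\pr{\nabla f(x)}{x'-x}\ge0$. By the two facts above, $x-(x'-x)/(\vartheta+2\sqrt\vartheta)$ belongs to $\cP$, and is therefore nonnegative. This means that $x'\le(1+\sqrt\vartheta)^2x$.
\end{proof}

Let $0=g_0<g_1<\dots<g_T$ be the distinct gaps of the vertices of $\cP$. A vertex is determined by its support, so $T<2^n$.

\begin{lemma}\label{lem:grid}
Suppose that $x^j\in\cP_{g_j}$ and $x^j\ge\eta\,\mx(g_j)$ for $j=0,\dots,T$. Then the linear interpolation of these points, extended by $x^T$ for $g\ge g_T$, is an $\eta$-path. Such points exist for $\eta=1/n$. In particular, there is a $\frac1n$-path of length at most $2^n\diam(\cP)$.
\end{lemma}

\begin{proof}
The image of $\cP$ under $x\mapsto(\pr cx-v^\star,x_i)$ is a polygon whose vertices are images of vertices of $\cP$. The function $\mx_i$ follows the upper boundary of this polygon up to its highest point, and is constant afterwards. Hence, $\mx$ is affine on each interval $[g_j,g_{j+1}]$ and constant beyond $g_T$, which gives the first claim. For the second, choose for each $i\in[n]$ a maximizer of $x_i$ on $\cP_{g_j}$, and let $x^j$ be the average of these $n$ points.
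\end{proof}

\subsection{Concave Circuits}\label{sec:circuits}

A \emph{concave circuit} has two nonnegative inputs $v$ and $g$, and a sequence of gates. Each gate has the form
\[
X=\alpha Y+\alpha'Y'\qquad\text{or}\qquad X=\min\{\alpha Y,\alpha'Y'\}\,,
\]
where $Y,Y'$ are inputs or earlier gates, possibly equal, and $\alpha,\alpha'$ are integer powers of two. Every gate is a nondecreasing function of the inputs. Its \emph{tropical value} $\widehat X$ is obtained by replacing all sums in the circuit by maxima. In a circuit with at most $S$ gates, induction gives
\begin{equation}\label{eq:trop}
\widehat X\le X\le2^S\widehat X\,.
\end{equation}

The \emph{gate inequalities} of a circuit have one nonnegative variable for each gate. They are $X\le\alpha Y+\alpha'Y'$ for a sum, and $X\le\alpha Y$, $X\le\alpha'Y'$ for a minimum. For fixed inputs, the values of the gates form the coordinatewise largest solution of this system.

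\section{A Counter Driven by the Gap}\label{sec:counter}

We think of $\tau=\log_tg$ as time, for a large number $t$. We construct $q\ge1$ counters that run through the states $0,\dots,2^k-1$ as $\tau$ increases, and that change state at different times.

\paragraph{The schedule}
Let $L_l\coloneqq4(4q+2)^l$. We define a subdivision of $[0,L_l]$ recursively. At level $0$, the interval $[0,4]$ is a single \emph{plateau}. At level $l\ge1$, with $\ell=L_{l-1}$, the subdivision consists of
\begin{itemize}
\item a copy of level $l-1$ on $[0,\ell]$;
\item for each $\beta\in[q]$, the \emph{$\beta$-window} $[(4\beta-3)\ell,(4\beta+1)\ell]$;
\item a copy of level $l-1$ on $[(4q+1)\ell,(4q+2)\ell]$.
\end{itemize}
At level $k$, there are $2^k$ plateaus $I_0,\dots,I_{2^k-1}$ of length $4$. Consecutive plateaus are separated by $q$ windows of equal length at least $16$, which appear in the order $\beta=1,\dots,q$.

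Let $\Omega^\beta_l$ be the union of all $\beta$-windows at level $l$, including those in the copies. For a real number $\tau\notin\Omega^\beta_l$, let $J^\beta_l(\tau)$ be the number of these windows to the left of $\tau$.

\begin{definition}
Counter $\beta$ is \emph{settled in state $j$} at time $\tau\in\R$ if $\dist(\tau,\Omega^\beta_k)\ge2$ and $J^\beta_k(\tau)=j$.
\end{definition}

The main result of this section is that a settled counter can multiply its input by a prescribed function of its state.

\begin{proposition}\label{prop:counter}
Let $m\colon\{0,\dots,2^k-1\}\to\{1,\dots,2^h-1\}$ be computed by a Boolean circuit with at most $s$ gates. Let $\delta\in(0,1/2]$ and $S\coloneqq7k+2s+2h$, and let $t\ge2^S(k+2^h)/\delta$ be a power of two. For each $\beta\in[q]$, there is a concave circuit with at most $S$ gates whose output $\zeta$ satisfies
\[
m(j)Z_j\,v\le\zeta(v,g)\le(1+\delta)\,m(j)Z_j\,v
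\]
whenever $v\in[1/t,t]$ and counter $\beta$ is settled in state $j$ at time $\log_tg$. The number $Z_j>0$ depends only on $j$, $q$, and $t$.
\end{proposition}

The first part of the circuit extracts the digits of $j$. Let $U_k\coloneqq g$ and $V_k\coloneqq v$. For $l=k,\dots,1$, with $\ell=L_{l-1}$ and $\sigma=(4\beta-3)\ell$, define
\begin{equation}\label{eq:level}
\begin{aligned}
V_{l-1}&\coloneqq\min\{V_l+t^{-\sigma}U_l,\ t^{2\ell}V_l\}\,,
& X_l^+&\coloneqq t^{-\sigma-\ell}U_l\,,\\
U_{l-1}&\coloneqq\min\{U_l,\ t^{\ell}V_l\}+V_{l-1}+t^{-(4q-1)\ell}U_l\,,\qquad
& X_l^-&\coloneqq t^{\ell}V_l\,.
\end{aligned}
\end{equation}
This takes seven gates per level. Call a gate $X$ \emph{high} if $\widehat X\ge\widehat V_0$, and \emph{low} if $\widehat X\le\widehat V_0/t$.

\begin{lemma}\label{lem:digits}
Let $v\in[1/t,t]$, and let counter $\beta$ be settled at time $\log_tg$ in state $j=\sum_{l=1}^k\chi_l2^{l-1}$, where $\chi_l\in\{0,1\}$. Define $Z_j$ by $\log_tZ_j=2\sum_{l=1}^k\chi_lL_{l-1}$. Then the following hold.
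\begin{enumerate}
\item[(i)] $\widehat V_0=Z_jv$ and $V_0\le(1+k2^S/t)\widehat V_0$.
\item[(ii)] If $\chi_l=1$, then $X_l^+$ is high and $X_l^-$ is low. If $\chi_l=0$, then $X_l^+$ is low and $X_l^-$ is high.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
By De Morgan's laws, the binary digits of $m(j)$ can be computed from the literals $\chi_l$ and $\neg\chi_l$ with at most $2s$ AND and OR gates. Replace these literals by $X_l^+$ and $X_l^-$, each AND by a minimum, and each OR by a sum. By Lemma~\ref{lem:digits}(ii) and induction, true gates are high and false gates are low. Let $Y_i$ be the gate for the digit of $m(j)$ of weight $2^i$, and set
\[
\zeta\coloneqq\sum_{i=0}^{h-1}2^i\min\{V_0,Y_i\}\,.
\]
The whole circuit has at most $S$ gates. By \eqref{eq:trop}, the value $\min\{V_0,Y_i\}$ lies in $[\widehat V_0,V_0]$ if the digit is $1$, and in $[0,2^S\widehat V_0/t]$ if it is $0$. Lemma~\ref{lem:digits}(i) and $m(j)\ge1$ now give
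\[
m(j)\le\frac{\zeta}{Z_jv}\le m(j)\left(1+\frac{k2^S}{t}\right)+\frac{2^h2^S}{t}\le(1+\delta)\,m(j)\,.\qedhere
\]
\end{proof}

We now analyze the recursion \eqref{eq:level}.

\begin{proof}[Proof of Lemma~\ref{lem:digits}]
We omit the superscript $\beta$. Let $v_l\coloneqq\log_t\widehat V_l$ and $\xi_l\coloneqq\log_t(\widehat U_l/\widehat V_l)$. We show by downward induction on $l$ that
\begin{equation}\label{eq:invariant}
\dist(\xi_l,\Omega_l)\ge1\qquad\text{and}\qquad J_l(\xi_l)=\sum_{i=1}^l\chi_i2^{i-1}\,.
\end{equation}
For $l=k$, this holds because $|\xi_k-\log_tg|=|\log_tv|\le1$. Assume it holds for some $l\ge1$. The set $\Omega_l$ consists of the window $[\sigma,\sigma+4\ell]$, together with $2^{l-1}-1$ windows on each side of it. The digit $\chi_l$ therefore records on which side of this window $\xi_l$ lies.

\medskip\noindent\textbf{Case I: $\chi_l=0$.} Here $\xi_l\le\sigma-1$, and \eqref{eq:level} gives $v_{l-1}=v_l$. As $\xi_l<(4q-1)\ell$, the last term of $U_{l-1}$ does not affect its tropical value, and
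\[
\xi_{l-1}=\max\{0,\min\{\xi_l,\ell\}\}\,.
\]

\noindent\textbf{Case II: $\chi_l=1$.} Here $\xi_l\ge\sigma+4\ell+1$, and \eqref{eq:level} gives $v_{l-1}=v_l+2\ell$. The first term of $U_{l-1}$ is now tropically smaller than the second, and
\[
\xi_{l-1}=\max\{0,\ \xi_l-(4q+1)\ell\}\,.
\]

In both cases, $\xi_{l-1}$ is the position of $\xi_l$ relative to the appropriate copy of level $l-1$, except that a position outside $[0,\ell]$ may be moved to the nearest endpoint. Such a move crosses no window of $\Omega_{l-1}$, and both endpoints are at distance at least $4$ from $\Omega_{l-1}$. This proves \eqref{eq:invariant} for $l-1$.

\medskip\noindent\textbf{Proof of (i).} We have seen that $v_{l-1}=v_l+2\chi_lL_{l-1}$, so $\widehat V_0=Z_jv$. In Case II, the bound $V_{l-1}\le t^{2\ell}V_l$ gives $V_{l-1}/\widehat V_{l-1}\le V_l/\widehat V_l$. In Case I, \eqref{eq:trop} and $\xi_l\le\sigma-1$ give
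\[
\frac{V_{l-1}}{\widehat V_{l-1}}\le\frac{V_l+t^{-\sigma}2^S\widehat U_l}{\widehat V_l}\le\frac{V_l}{\widehat V_l}+\frac{2^S}{t}\,.
\]
The claim follows since $V_k=\widehat V_k$.

\medskip\noindent\textbf{Proof of (ii).} We have $\log_t\widehat X_l^+=v_l+\xi_l-\sigma-\ell$ and $\log_t\widehat X_l^-=v_l+\ell$. In Case I, the first number is at most $v_{l-1}-\ell$ and the second equals $v_{l-1}+\ell$. In Case II, the first is at least $v_{l-1}+\ell$ and the second equals $v_{l-1}-\ell$. The numbers $L_i$ grow by a factor of at least $6$, so
\[
0\le v_0-v_{l-1}\le2\sum_{i=0}^{l-2}L_i\le\ell\,.
\]
Consequently, $v_{l-1}+\ell\ge v_0$ and $v_{l-1}-\ell\le v_0-1$, as required.
\end{proof}

\section{Steering the Central Path}\label{sec:steer}

\subsection{The Linear Program}

Let $Q\subseteq\Delta_r$ be in normal form, let $q,M\ge1$ be integers, and let $\delta\le1/2$ be a power of two. Let $m_1,\dots,m_r$ be functions as in Proposition~\ref{prop:counter}, with common values of $k,h,s$, and let $t$ be the smallest power of two allowed there. For $\beta\in[q]$ and $a\in[r]$, let $\zeta_{\beta,a}$ be the concave circuit for counter $\beta$ and the function $m_a$.

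The program has a scalar variable $x_0$, vectors $y^\beta\in\R^r$ and $w^\beta\in\R^M$ for each $\beta\in[q]$, and a variable for each gate of each circuit. We write $z^\beta_a$ for the variable of the output gate of $\zeta_{\beta,a}$. All variables are nonnegative.
\begin{equation}\label{eq:program}
\begin{aligned}
\min\quad&x_0\\
\text{s.t.}\quad&x_0\le t^{L_k}\,,\qquad y^1+\dots+y^q\in Q\,,\\
&\text{gate inequalities of $\zeta_{\beta,a}$ on the inputs $(y^\beta_a+\delta,\ x_0)$}&&\forall\beta\in[q],\ a\in[r]\,,\\
&w^\beta_1+\dots+w^\beta_M\le z^\beta_a&&\forall\beta\in[q],\ a\in[r]\,.
\end{aligned}
\end{equation}
Membership in $Q$ is expressed by the equations of $Q$. Adding slack variables gives a program \eqref{eq:LP} with
\[
n=qM+n_0\ \text{ variables},\qquad 2q\le n_0=O(qrS)\,,
\]
where $n_0$ does not depend on $M$.

The feasible region is bounded. To obtain a positive solution, take $x_0=t^{L_k}/2$, split a positive point of $Q$ equally among the $y^\beta$, give each gate in turn half of its largest allowed value, and take the $w^\beta_i$ small. Define $\pi(x)\coloneqq y^1+\dots+y^q$. It is always feasible to set $x_0$, the gates, and the $w^\beta$ to zero. Hence $v^\star=0$, and $\pi(\cP_g)=Q$ for all $g\ge0$.

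Both Theorem~\ref{thm:universal} and Theorem~\ref{thm:long} rest on the following lemma.

\begin{lemma}\label{lem:steer}
Let $x\in\cP_g$ satisfy $x\ge\eta\,\mx(g)$, and let counter $\beta$ be settled in state $j$ at time $\log_tg$. Suppose that $p\in Q$ and $\omega>0$ satisfy $m_a(j)(p_a+\delta)\ge\omega$ for all $a\in[r]$. Then, at the point $x$,
\[
y^\beta_a\ge\frac{\eta M\omega}{(1+\delta)\,m_a(j)}-\delta\qquad\forall a\in[r]\,.
\]
\end{lemma}

\begin{proof}
We may assume that $g\le t^{L_k}$: for $g\ge t^{L_k}$ we have $\cP_g=\cP$, and every counter is settled in its last state. At every feasible point, the input $y^\beta_a+\delta$ lies in $[\delta,1+\delta]\subseteq[1/t,t]$, so Proposition~\ref{prop:counter} applies.

Fix $i\in[M]$. Consider the solution with $x_0=g$, $y^\beta=p$, and $w^\beta_i=\omega Z_j$, in which the gates of $\zeta_{\beta,1},\dots,\zeta_{\beta,r}$ take their exact values, and all other variables of \eqref{eq:program} are zero. It is feasible, since
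\[
\zeta_{\beta,a}(p_a+\delta,g)\ge m_a(j)Z_j(p_a+\delta)\ge\omega Z_j\qquad\forall a\in[r]\,.
\]
Thus, the coordinate of $\mx(g)$ corresponding to $w^\beta_i$ is at least $\omega Z_j$. This holds for each $i\in[M]$. At the point $x$, we therefore have
\[
\eta M\omega Z_j\le\sum_{i=1}^Mw^\beta_i\le z^\beta_a\le\zeta_{\beta,a}(y^\beta_a+\delta,g)\le(1+\delta)\,m_a(j)Z_j\,(y^\beta_a+\delta)\,,
\]
where the third inequality uses $x_0\le g$ and the monotonicity of the circuit. Rearranging gives the claim.
\end{proof}

\subsection{Proof of Universality}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $q$ and $D$ be the powers of two with $32/\eps\le q<64/\eps$ and $qr\le D<2qr$, and let $\delta\coloneqq1/(qD)$. The given Boolean circuit yields the integers $\nu_a(j)\coloneqq\lfloor Dp_a(j)\rfloor$. Define
\[
m_a(j)\coloneqq\begin{cases}\lceil qD/\nu_a(j)\rceil&\text{if }\nu_a(j)\ge1\,,\\ q^2D&\text{if }\nu_a(j)=0\,.\end{cases}
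\]
These numbers have $h=O(\log(r/\eps))$ digits, and long division computes them with $O(h^2)$ further gates. We take the program \eqref{eq:program} with $M\coloneqq8n_0$. Then $n=(8q+1)n_0$, which is within the stated bound. Moreover, $n\ge16q^2$, so
\[
(1+\sqrt n)^{-2}\ge\frac{1-2/\sqrt n}{n}\ge\frac{1-1/(2q)}{n}\ge\frac{1-\eps/64}{n}\,.
\]
By Lemma~\ref{lem:barrier}, the statement on barriers follows from the statement on $\eta$-paths.

We define $\varphi$ as a function of $\tau=\log_tg$. It equals $j$ on the plateau $I_j$, is affine between consecutive plateaus, and is constant for $\tau\le0$ and for $\tau\ge L_k$. Now fix $g>0$, and let $x=\gamma(g)$ for an $\eta$-path $\gamma$ with $\eta\ge(1-\eps/64)/n$.

\paragraph{A single settled counter}
By the definition of $m_a$, we have $m_a(j)(p_a(j)+\delta)\ge q$. Since $\nu_a(j)\le D$, rounding up increases $qD/\nu_a(j)$ by a factor of at most $1+1/q$. Hence
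\[
\frac{q}{m_a(j)}\ge\frac{1}{1+1/q}\cdot\frac{\nu_a(j)}{D}\,,
\]
which also holds if $\nu_a(j)=0$. Each of the four numbers $\eta n$, $qM/n$, $1/(1+\delta)$, and $1/(1+1/q)$ is at least $1-1/q$. Their product is thus at least $\kappa\coloneqq1-4/q$. If counter $\beta$ is settled in state $j$, then Lemma~\ref{lem:steer} with $p=p(j)$ and $\omega=q$ gives
\begin{equation}\label{eq:one-counter}
y^\beta\ge\frac{\kappa}{q}\cdot\frac{\nu(j)}{D}-\delta\one\ge\frac\kappa q\,p(j)-\frac{2}{qD}\one\,.
\end{equation}

\paragraph{Counting the settled counters}
Suppose that $\tau$ lies between $I_{j-1}$ and $I_j$, and write $\varphi(g)=j-1+\alpha$. The $\beta$-window between these plateaus corresponds to $\alpha\in[(\beta-1)/q,\beta/q]$. Windows and plateaus are longer than $2$. Hence counter $\beta$ is settled in state $j$ if $\beta\le\alpha q-1$, and in state $j-1$ if $\beta\ge\alpha q+2$. There are at least $\alpha q-2$ counters of the first kind, and at least $(1-\alpha)q-2$ of the second.

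We sum \eqref{eq:one-counter} over these counters, and use $y^\beta\ge\zero$ for the others. With $\bar p\coloneqq\Gamma(\varphi(g))=\alpha p(j)+(1-\alpha)p(j-1)$, we obtain
\begin{equation}\label{eq:deficit}
\bar p-\pi(x)\le\frac4q\,\bar p+\frac2q\big(p(j)+p(j-1)\big)+\frac2D\one\,.
\end{equation}
In the remaining case, $\tau$ lies on a plateau or outside $[0,L_k]$, and $j=\varphi(g)$ is an integer. All counters other than $1$ and $q$ are then settled in state $j$, so \eqref{eq:deficit} holds with the term $p(j-1)$ omitted.

The right-hand side of \eqref{eq:deficit} is nonnegative, and its coordinates sum to at most $10/q$. The coordinates of $\bar p-\pi(x)$ sum to zero, so its $\ell_1$-norm is twice the sum of its positive coordinates. We conclude that $\norm{\bar p-\pi(x)}_1\le20/q\le\eps$.
\end{proof}

The exponents of the powers of two in \eqref{eq:program} have absolute value $O(L_k\log t)$. They thus have $O(k\log q+\log n)$ bits, as claimed after Theorem~\ref{thm:universal}.

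\begin{remark}\label{rem:tight}
Let $Q=\Delta_r$, and add the term $-\eps n\log\pi_1(x)$ to the logarithmic barrier. As $\eps n\ge1$, the result is a self-concordant barrier $f$ with parameter at most $(1+\eps)n$. The optimality of $x=x^f(g)$ gives
\[
\sum_i\frac{x_i'}{x_i}+\eps n\,\frac{\pi_1(x')}{\pi_1(x)}\le(1+\eps)n\qquad\forall x'\in\cP_g\,.
\]
Taking $\pi_1(x')=1$ shows that $\pi_1(x)\ge\eps/(1+\eps)>\eps/2$. The projection of this central path therefore stays at $\ell_1$-distance more than $\eps$ from the facet $y_1=0$, and cannot follow a curve that meets this facet.
\end{remark}

\subsection{Applications}

\begin{proof}[Proof of Corollary~\ref{cor:fill}]
The map $u\mapsto(u,\one-u)/d$ puts $[0,1]^d$ in normal form, and multiplies $\ell_1$-distances by $2/d$. Let $p(j)$ run through the points of $[0,1)^d$ with $\lceil\log_2(4d/\eps)\rceil$ binary places in each coordinate, reading these digits off from $j$. Every point of the cube is within $\ell_1$-distance $\eps/4$ of one of them. Apply Theorem~\ref{thm:universal} with accuracy $\eps/(2d)$. In the coordinates $u$, the projected central path then comes within $\eps/2$ of every point of the cube.

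Complete $u$ to an affine coordinate system on the affine hull of $\cP$. Shrink the additional coordinates until the projection of $\cP$ to them has diameter at most $\eps/2$. The claim follows, since barrier parameters and central paths are affinely invariant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:KM}]
We use the cube given by $u_{i-1}/3\le u_i\le1-u_{i-1}/3$ for $i\in[d]$, with $u_0=0$. Weight the lower and upper slacks by $2/3$ and $1/3$ for $i<d$, and both by $1/2$ for $i=d$. The weighted slacks have constant sum. Dividing by this sum gives a normal form, and distorts distances by at most a factor $\mathrm{poly}(d)$. The Gray code of $j$ specifies the tight inequalities at the $j$th vertex of the simplex path, so a circuit of polynomial size computes this vertex. Theorem~\ref{thm:universal} now applies with accuracy $\eps/\mathrm{poly}(d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:NP}]
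Given a Boolean circuit $F$ with $k$ inputs, apply Theorem~\ref{thm:universal} to $Q=\Delta_2$ and $p(j)=(F(j),1-F(j))$, and let $y=\pi_1$. If $F$ is unsatisfiable, then $y\le\eps$ on the entire central path. Otherwise, $y\ge1-\eps$ at some point of it.
\end{proof}

\section{The Length of Paths near the Max Central Path}\label{sec:length}

\subsection{The Lower Bound}

A single counter suffices here, since we need no control between the plateaus.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $r$ be the power of two with $12/(\eta n)\le r<24/(\eta n)$. We use the program \eqref{eq:program} with $Q=\Delta_r$, $q=1$, $\delta=1/r$, and
\[
m_a(j)\coloneqq\begin{cases}1&\text{if }j\equiv a\pmod r\,,\\ r&\text{otherwise}\,.\end{cases}
\]
For $k\ge\log_2r$, each $m_a$ is computed with $O(\log r)$ gates, and hence $n_0\le C_0rk$ for an absolute constant $C_0$. Set $k\coloneqq\lfloor n/(2C_0r)\rfloor$. If $C$ is large enough, then the assumption $\eta n^2\ge C\log_2n$ implies
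\[
r\le n\qquad\text{and}\qquad k\ge\frac{\eta n^2}{96C_0}\ge4\log_2r\,.
\]
Take $M\coloneqq n-n_0\ge n/2$. The program then has exactly $n$ variables, and $\eta M\ge6/r$.

Let $\gamma$ be an $\eta$-path, and let $y(j)\in\Delta_r$ be the value of $y^1$ at $\gamma(g)$ when $\log_tg$ is the midpoint of $I_j$. At that time, the counter is settled in state $j$. Let $a\in[r]$ satisfy $a\equiv j\pmod r$. We apply Lemma~\ref{lem:steer} with $\omega=1$ and with $p$ the $a$th unit vector, and get
\[
y_a(j)\ge\frac{\eta M}{1+\delta}-\delta\ge\frac2r\,.
\]

Divide the states into $2^k/r$ groups of $r$ consecutive states. In the group starting at $j_0$, every coordinate $y_a$ reaches the value $2/r$, so its variation is at least $2/r-y_a(j_0)$. These $r$ numbers sum to $1$. Summing over the groups, we find a coordinate $y_a$ whose total variation along $\gamma$ is at least
\[
2^k/r^2\ge2^{k/2}\ge2^{\eta n^2/C}\,,
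\]
provided that $C\ge192C_0$.

Finally, divide each variable by its maximum on $\cP$. This places $\cP$ in $[0,1]^n$ and leaves the variables $y_a$ unchanged. The statement on barriers follows from Lemma~\ref{lem:barrier} with $\eta=1/(4\vartheta)$.
\end{proof}

\begin{remark}
The oscillating function $y_a$ is affine and has range $[0,1]$ on $\cP$. In any norm, the length is thus at least $2^{\eta n^2/C}$ times the minimum width of $\cP$ within its affine hull. In particular, rounding $\cP$ by an affine map does not remove the lower bound.
\end{remark}

\subsection{The Upper Bound}

A convex body in $\R^d$ with centroid $\zero$ contains its own reflection scaled by $1/d$. We need a version of this fact that also reflects a somewhat larger body.

\begin{lemma}\label{lem:reflect}
Let $K\subseteq K'\subseteq\R^d$ be convex bodies with $\vol(K')\le2\vol(K)$, and let $K$ have centroid $\zero$. Then $-K'\subseteq40d\,K$.
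\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Let $d=\dim(\cP)$. As $\cP$ is bounded, $d\le n-1$. We may assume that $d\ge1$ and $\diam(\cP)=1$. Let $\mathbb{B}$ be the unit ball of the norm in the linear space parallel to $\cP$, and let $\rho\coloneqq2^{-n}$. Take the gaps $g_0,\dots,g_T$ and points $x^j\in\cP_{g_j}$ with $x^j\ge\mx(g_j)/n$ from Lemma~\ref{lem:grid}.

The bodies $K_j\coloneqq\cP_{g_j}+\rho\mathbb{B}$ increase with $j$, and their $d$-dimensional volumes lie between $\rho^d\vol(\mathbb{B})$ and $2^d\vol(\mathbb{B})$. Group the indices $j$ into \emph{phases} according to the value of $\lfloor\log_2(\vol(K_j)/\vol(K_0))\rfloor$. Each phase is an interval, and the phase changes at most $d(n+1)\le n^2-1$ times.

Consider a phase with first index $i$, and let $\bar x$ be the centroid of $K_i$. For each $j$ in the phase, Lemma~\ref{lem:reflect} applied to $K_i-\bar x$ and $K_j-\bar x$ gives
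\[
\bar x-\frac{x^j-\bar x}{40d}\in K_i\,.
\]
This point is within distance $\rho$ of some $\tilde x^j\in\cP_{g_i}\subseteq\cP_{g_j}$. Define
\[
\gamma(g_j)\coloneqq\frac{x^j+40d\,\tilde x^j}{40d+1}\in\cP_{g_j}\,.
\]
Then $\norm{\gamma(g_j)-\bar x}\le\rho$. As $\tilde x^j\ge\zero$ and $40d+1\le40n$, we also have $\gamma(g_j)\ge\mx(g_j)/(40n^2)$.

By Lemma~\ref{lem:grid}, linear interpolation extends $\gamma$ to a $\frac1{40n^2}$-path. A segment within a phase has length at most $2\rho$, and a segment between two phases has length at most $1$. The total length is at most $2\rho T+n^2-1\le n^2+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
Suppose that $z\in K'$ and $-z\notin40d\,K$. By separation, there is a linear function $\psi$ with $\psi\ge-1$ on $K$ and $\psi(z)>40d$. The function $\psi+1$ is nonnegative on $K$ and has mean $1$ there. By Markov's inequality, the set $H\coloneqq\{x\in K:\psi(x)\le1\}$ has volume at least $\vol(K)/2$.

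For $i=0,\dots,4$, let
\[
H_i\coloneqq\left(1-\frac{i}{20d}\right)H+\frac{i}{20d}\,z\subseteq K'\,.
\]
On $H_i$, the function $\psi$ is within $1$ of $i\psi(z)/(20d)$. Since $\psi(z)/(20d)>2$, the five sets are disjoint. Bernoulli's inequality gives $\vol(H_i)\ge(1-i/20)\vol(H)$. Therefore
\[
\vol(K')\ge\frac92\vol(H)\ge\frac94\vol(K)\,,
\]
a contradiction.
\end{proof}

\end{document}
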